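# How Many Vertices Does a Sound Pareto Curve Need? Exact versus Approximate Safety in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold UCT (T-UCT) plans in constrained Markov decision processes by backing up cost-payoff Pareto curves and reading a new cost threshold off them after every step. Its safety theorem allows an additive slack in the cost, and its curves may grow without bound. We show that the slack determines how small the curves can be made.

We assume known dynamics, horizon $T$, and total costs and rewards in $[0,1]$. The curves must support sound threshold updates and lose at most $\varepsilon$ payoff from every state and for every feasible threshold. Without slack, $\Theta(T/\varepsilon)$ vertices per state are necessary and sufficient in the worst case, for $\varepsilon\le 1/8$ and $T\ge 2\log_2(1/\varepsilon)$. The lower bound uses only two actions and fair coins, and it survives any multiplicative slack. It needs costs of exponential bit length in $\sqrt T$ or more, which we prove unavoidable.

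With any additive slack $0<\eta\le\varepsilon$, the dependence on the horizon disappears. An explicit pruning rule keeps $O(\sqrt{L/\varepsilon})$ vertices, where $L=\ln(1+\varepsilon/\eta)$, and this is optimal whenever $L\le 1/\varepsilon$. For a fixed number $m$ of constraints and slack $\varepsilon$, the answer is $\varepsilon^{-m/2}$ up to logarithmic factors in $1/\varepsilon$, at every horizon.

## 1 Introduction

**Safe planning with Pareto curves.** In a constrained Markov decision process (CMDP), an agent maximizes its expected payoff subject to a bound $\Delta$ on its expected cost (Altman 1999). An online planner has to decide how much of this budget to hand to each outcome of its action. The T-UCT algorithm of Kurečka, Nevyhoštěný, Novotný, and Unčovský (2024) does so by storing a Pareto curve in every node of a search tree. Its authors prove that, given enough iterations, it exceeds a feasible threshold by an arbitrarily small additive amount.

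**What the curves must provide.** That proof rests on two invariants. The threshold handed on, plus the cost just paid, does not exceed the old threshold in expectation. Moreover, a feasible threshold is updated to a feasible one.

T-UCT maintains both by keeping every vertex that a Bellman backup produces. This is expensive, and its authors attribute their low simulation counts to the backups. One would therefore like to improve the result in two directions: bound the size of the curves, and remove the slack. We determine how far these improvements can go together.

**Limitations of previous approaches.** There are two standard ways to keep backed-up curves small.

*Dividing the error among the steps.* Rounding payoffs to multiples of $\varepsilon/T$ preserves exact safety with $O(T/\varepsilon)$ vertices (compare Mandow et al. 2020; McMahan 2024). With cost slack $\varepsilon$, optimal polygonal approximation (Dudley 1974; Bronshtein and Ivanov 1975) reduces this to $O(\sqrt{T/\varepsilon})$. Both bounds grow with the horizon.

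*Fixing the Lagrange multipliers.* Keeping one optimal vertex for each multiplier in a fixed grid, in the manner of point-based value iteration (Pineau et al. 2003), prevents errors from accumulating. This needs slack and $O(1/\varepsilon)$ vertices, the square of what a single curve requires.

To our knowledge, it was not known whether either overhead is necessary.

**Our contributions.** Table 1 lists the results. The main one is the lower bound in the first row: under exact safety, no choice of vertices beats payoff rounding by more than a constant factor in the worst case. The other rows show what becomes possible with bounded precision or with slack.

| Cost guarantee | Standard methods | This paper |
|---|---|---|
| Exact, arbitrary real costs | $O(T/\varepsilon)$ | $\Theta(T/\varepsilon)$, if $T\ge2\log_2(1/\varepsilon)$ |
| Exact, $b$-bit costs and probabilities | $O(T/\varepsilon)$ | $O(\log^2(2bT)/\varepsilon)$ |
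| Slack $\varepsilon$ | $O(\min\{\sqrt{T/\varepsilon},\,1/\varepsilon\})$ | $\Theta(\varepsilon^{-1/2})$ |
| Slack $\varepsilon$, fixed number $m$ of constraints | $O(\min\{(T/\varepsilon)^{m/2},\,\varepsilon^{-m}\})$ | $\tilde\Theta(\varepsilon^{-m/2})$ |

*Table 1: Worst-case number of vertices per state for payoff loss $\varepsilon\le1/8$ from all states and thresholds. Dynamics are known and totals lie in $[0,1]$.*

**Further related work.** Backups of convex Pareto sets go back to Barrett and Narayanan (2008) and were brought into tree search by Painter et al. (2020). Chen et al. (2013) use the vertices as the memory of a strategy. Scalarization methods (Forejt et al. 2012) avoid accumulation at one designated state by choosing multipliers for that state. In contrast, the backup in T-UCT does not depend on a node's ancestors or on its threshold, and this is the setting we study.

Our lower bound turns Pareto curves into quantile summaries. It is familiar that merging such summaries adds their rank uncertainties (Greenwald and Khanna 2004). Cormode and Veselý (2020) prove that deterministic comparison-based summaries of a stream of length $N$ need $\Omega(\varepsilon^{-1}\log(\varepsilon N))$ items in total. For a chain of $T$ merges, this is only logarithmic in $T$. For a balanced tree of depth $T$, it gives only $\Omega(1/\varepsilon)$ per summary, since about $T$ summaries are held at once. We need a bound linear in $T$ for a single summary, and obtain it by an area argument. The use of Ramsey's theorem to make an arbitrary procedure depend only on order is due to Yao (1981); see also Moran et al. (1985).

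Our planar pruning rule takes depth-dependent bisection of directions from the streaming convex hulls of Hershberger and Suri (2008). Its second parameter setting resembles the q-digest (Shrivastava et al. 2004). Streaming hulls and mergeable kernels (Agarwal et al. 2013) deal with unions of point sets. Bellman backups also take Minkowski averages, and we give an invariant that survives both operations.

## 2 Preliminaries

**Definition 1.** A *CMDP of horizon $T$* has finite sets of states and actions, transition probabilities $\delta(t\mid s,a)$, and nonnegative costs $c(s,a,t)$ and rewards $r(s,a,t)$. Every trajectory reaches a terminal state within $T$ steps. Its total cost and its total reward are each at most 1.

A discounted problem takes this form once time is included in the state and the discount factors are absorbed into the costs and rewards. Any state may serve as the initial one.

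**Pareto sets.** A vector $(c,r)$ *dominates* $(c',r')$ if $c\le c'$ and $r\ge r'$. An *annotation* $X$ assigns a finite nonempty set $X(s)\subseteq[0,1]^2$ to each state, with $X(s)=\{(0,0)\}$ at terminal states. Its *backup* at a nonterminal state is
$$B_s(X)=\bigcup_a\ \sum_t\delta(t\mid s,a)\,\big(X(t)+(c(s,a,t),r(s,a,t))\big),$$
where sums of sets are Minkowski sums. Let $P$ be the annotation with $P(s)=B_s(P)$. Then $\operatorname{conv}P(s)$ is the set of expected cost-payoff vectors of all policies from $s$.

**Definition 2.** The *width* of $X$ is $\max_s|X(s)|$. We call $X$

- *sound* if, at each nonterminal $s$, every point of $X(s)$ is dominated by a point of $\operatorname{conv}B_s(X)$;
- *$(\eta,\varepsilon)$-accurate* if, for every $s$ and every $(c,r)\in\operatorname{conv}P(s)$, some $(c',r')\in\operatorname{conv}X(s)$ has $c'\le c+\eta$ and $r'\ge r-\varepsilon$.

Soundness is what the threshold update needs: the budget of a stored point can be split among the outcomes so that each receives a budget it can honor.

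**Planners with finite memory.** Width also has a meaning that does not refer to curves. A *planner with $k$ memory values* draws its action from a distribution depending on the state $s$ and its memory $z\in\{1,\dots,k\}$. After seeing the outcome $t$, it draws its new memory from a distribution depending on $(s,z,a,t)$. When launched in $s$ with threshold $\Delta$, it draws its first memory value from a distribution depending on $(s,\Delta)$.

The planner is *$(\eta,\varepsilon)$-correct* if, for every $s$ and every $\Delta$ feasible from $s$, its expected cost is at most $\Delta+\eta$ and its expected payoff is at least the $\Delta$-constrained optimum minus $\varepsilon$. By Lemma 1 in the Appendix, such a planner exists exactly when there is a sound $(\eta,\varepsilon)$-accurate annotation of width at most $k$.

**Problem statement.** Let $K(T,\eta,\varepsilon)$ be the least $k$ such that every CMDP of horizon $T$ has a sound $(\eta,\varepsilon)$-accurate annotation of width at most $k$. We want to determine $K$.

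Serving all states and thresholds is essential to the question. For one initial state and one threshold known in advance, a randomized Markov policy is optimal (Altman 1999), so no memory is needed.

## 3 Exact Safety

**The hard CMDP.** Fix *prices* $0<\beta_1<\dots<\beta_R=1$, each much smaller than the next. The nonterminal states are all complete ordered binary trees of height at most $T-1$ whose leaves carry distinct labels from $\{1,\dots,R\}$.

In a tree of positive height, both actions toss a fair coin and move to the left or right subtree, with no cost or reward. In a leaf labeled $x$, the agent may *take* the item, at cost $\beta_x$ and reward 1, or *skip* it, at cost and reward 0. The process then ends.

**Why errors accumulate.** Consider a tree with $N$ leaves and a budget far above its $p$ cheapest prices but far below the others. The optimal payoff is about $p/N$. Mixing vertices of very different costs gains almost nothing, so a curve with $k$ vertices approximates $p\mapsto p/N$ from below by a staircase with $k$ steps.

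By Ramsey's theorem, there is a set of labels on which this staircase depends, up to rounding, only on the relative order of the leaves. We can therefore give a node two subtrees with the same staircase and interleave their labels as we like.

For a suitable interleaving, the area under the backed-up function is the average of the areas under the staircase and under its convex minorant. These two areas differ by $\Omega(1/k)$. Each level thus loses area $\Omega(1/k)$, while accuracy allows a total loss of only $O(\varepsilon)$.

**Theoretical analysis.** The following theorem is proved in Appendix A.2.

**Theorem 1.** *Let $0<\varepsilon\le1/8$ and $T\ge2\log_2(1/\varepsilon)$. Then*
$$\frac{T}{1000\,\varepsilon}<K(T,0,\varepsilon)\le\frac T\varepsilon+1 .$$
*The lower bound holds for a CMDP with two actions whose only randomness consists of fair coin tosses. It remains true if the requirement $c'\le c$ is relaxed to $c'\le\omega(c)$, for any given nondecreasing $\omega:[0,1]\to[0,\infty)$ with $\omega(c)\to0$ as $c\to0$.*

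Allowing a cost of $100\Delta$, or even $\sqrt\Delta$, therefore does not help.

The theorem covers every deterministic procedure that computes sound curves bottom-up, even one that inspects the whole subtree of each node. Applied to all states above, such a procedure defines an annotation. If it keeps at most $T/(1000\varepsilon)$ vertices, it must lose more than $\varepsilon$ at the root of some binary tree.

## 4 Pruning with Slack

**Weights.** Let $0<\eta\le\varepsilon\le1$, and put $\kappa=\eta/\varepsilon$ and $L=\ln(1+1/\kappa)$. For $x=(c,r)$ and $u\in[0,1]$, define
$$\ell_x(u)=(1-u)\,r-u\,c/\kappa,\qquad h_X(u)=\max_{x\in X}\ell_x(u).$$
We traverse $[0,1]$ on a logarithmic scale, using $u(\theta)=\kappa(e^{L\theta}-1)$ for $\theta\in[0,1]$. Given a finite set $X$, let $x(\theta)$ be a maximizer of $\ell_x(u(\theta))$ that no other point of $X$ dominates.

**The pruning rule.** Algorithm 1 has tolerances $\tau_0,\tau_1,\ldots\ge0$ tending to infinity. For the first bound of Theorem 2 below, we take $J=\lceil\log_2\sqrt{7L/\varepsilon}\,\rceil$ and
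$$\tau_j=0\quad(j<J),\qquad \tau_j=2^{-J}\,2^{(j-J)/2}\quad(j\ge J).\tag{1}$$

```
Algorithm 1: Horizon-free pruning

Function Prune(X)
    return Refine(0, 1, 0)

Function Refine(θ1, θ2, j)
    if ‖x(θ1) − x(θ2)‖₁ ≤ τ_j then
        return {x(θ1), x(θ2)}
    θ ← (θ1 + θ2)/2
    return Refine(θ1, θ, j+1) ∪ Refine(θ, θ2, j+1)
```

**Why errors do not accumulate.** All nodes use the same hierarchy of dyadic intervals. When the interior of an interval is discarded, convexity bounds the error there by the error at its endpoints plus a small increment. The endpoints lie higher in the hierarchy. Errors therefore add up along the hierarchy, where they form a convergent series, and the number of backups plays no role.

**Theoretical analysis.** The results of this section are proved in Appendices A.3 and A.4.

**Theorem 2.** *Let $0<\eta\le\varepsilon\le1$ and $L=\ln(1+\varepsilon/\eta)$. For every $T\ge1$,*
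$$K(T,\eta,\varepsilon)\le\min\Big\{48\sqrt{L/\varepsilon},\ \ 2(6+\log_2L)^2/\varepsilon\Big\}.$$
*Each bound is achieved by applying Algorithm 1, with suitable tolerances, after every backup. If $L\le1/\varepsilon$, then also $K(T,\eta,\varepsilon)\ge\frac1{48}\sqrt{L/\varepsilon}$.*

For $\eta=\varepsilon$, at most $40/\sqrt\varepsilon$ vertices suffice. A T-UCT search tree, with its estimated probabilities and its leaf values, is itself a CMDP. Under the normalization of Definition 1, the pruned estimates thus stay within $(\eta,\varepsilon)$ of the unpruned estimates on the same tree, at any depth.

A sufficiently small slack gives exact safety on inputs of bounded precision.

**Corollary 1.** *Let $0<\varepsilon\le1$, and suppose all costs and transition probabilities are integer multiples of $2^{-b}$, for an integer $b\ge1$. Then there is a sound $(0,\varepsilon)$-accurate annotation of width $O(\min\{\sqrt{bT/\varepsilon},\ \log^2(2bT)/\varepsilon\})$. No bound depending on $\varepsilon$ alone holds for $\varepsilon\le1/8$, even when $b=1$.*

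In particular, any such instance witnessing Theorem 1 needs $b=2^{\Omega(\sqrt T)}$ for large $T$. The extreme prices in our construction cannot be replaced by ordinary numbers.

Our definitions extend to $m$ cost functions, with points in $[0,1]^{m+1}$ and slack in each cost. Here we replace the dyadic hierarchy by a random one.

**Theorem 3.** *Fix $m\ge1$ and let $0<\varepsilon\le1/2$. There is a single pruning operator that, applied after every backup, gives every CMDP with $m$ costs a sound $(\varepsilon,\varepsilon)$-accurate annotation of width $O_m((\varepsilon^{-1}\log(1/\varepsilon))^{m/2})$, whatever the horizon. Width $\Omega_m(\varepsilon^{-m/2})$ is necessary in the worst case, already for $T=1$.*

## 5 Conclusion and Future Work

Additive slack is what allows sound Pareto curves to have a size independent of the horizon. With slack $\varepsilon$, they need only as many vertices as a single convex curve, up to a constant factor. Without slack, the worst-case size is linear in the horizon.

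Our bounds concern representation size and do not address the number of simulations. We leave open the exact order of $K$ for positive slack with $L>1/\varepsilon$, the exact growth in $T$ for bounded precision, and whether the logarithm in Theorem 3 is needed. The operator in Theorem 3 comes from a probabilistic argument, and an explicit one would be useful.

## A Appendix

### A.1 Annotations and Planners

**Lemma 1.** *Every point of a sound annotation at $s$ is dominated by the cost-payoff vector of a policy from $s$. An $(\eta,\varepsilon)$-correct planner with $k$ memory values exists if and only if a sound $(\eta,\varepsilon)$-accurate annotation of width at most $k$ does.*

*Proof.* Given a sound $X$, use a point $x\in X(s)$ as memory. It is dominated by a mixture of elements of $B_s(X)$. Each element specifies an action $a$ and a point $x_t\in X(t)$ for every outcome $t$. Sample an element, play $a$, and on outcome $t$ move to memory $x_t$. By backward induction, the resulting cost-payoff vector dominates $x$. Accuracy, applied to the vector of an optimal $\Delta$-feasible policy, supplies the initial distribution.

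Conversely, given a planner, let $X(s)$ consist of its cost-payoff vectors from $(s,z)$ for $z=1,\dots,k$. Conditioning on the first step shows that $X(s)\subseteq\operatorname{conv}B_s(X)$. Launching the planner with $\Delta=c$ gives accuracy for $(c,r)$. ∎

### A.2 Proofs for Exact Safety

Put $k=\lfloor T/(1000\varepsilon)\rfloor$. We may assume $k\ge1$, as the lower bound is otherwise trivial. Let
$$\xi=\min\{\varepsilon/3,\ 1/(256k)\}.$$
The number $R$ of labels depends only on $T$ and $\xi$ and is fixed in Lemma 3. Starting from $\beta_R=1$, choose the prices as powers of $1/2$ with
$$\max\{\beta_j,\ \omega(\beta_j)\}\le\xi\beta_{j+1}.\tag{2}$$
Exact safety is the case $\omega(c)=c$.

Suppose that the CMDP of Section 3 has a sound annotation $X$ of width at most $k$ that is accurate in the sense of $\omega$. For $q\in\{1,\dots,R\}$, define
$$G_s(q)=\max\{r:(c,r)\in X(s),\ c\le\beta_q\}.$$
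The maximum exists, because $\omega(0)=0$ and accuracy for $(0,0)$ force $X(s)$ to contain a point of cost 0. The function $G_s$ is nondecreasing and takes at most $k$ values.

We first show that $G_s$ behaves like a quantile summary.

**Lemma 2.** *Let $s$ be a tree with $N$ leaves.*

*(a) If $q$ is not a label of $s$ and exactly $p$ labels are smaller than $q$, then $p/N-\varepsilon-\xi\le G_s(q)\le p/N+\xi$.*

*(b) If $s$ has subtrees $s_1,s_2$ and $q<q'$, then $G_s(q)\le\frac12\big(G_{s_1}(q')+G_{s_2}(q')\big)+\xi$.*

*Proof.* (a) By (2), a policy of cost at most $\beta_q$ takes an item with label above $q$ with probability at most $\xi$. Its payoff is thus at most $p/N+\xi$. Lemma 1 gives the upper bound.

The lower bound is trivial for $p=0$. Otherwise, taking exactly the $p$ cheapest items gives payoff $p/N$ at cost at most $\beta_{q-1}$. By accuracy, some mixture of points of $X(s)$ has payoff at least $p/N-\varepsilon$ and cost at most $\omega(\beta_{q-1})\le\xi\beta_q$. By Markov's inequality, it gives weight at most $\xi$ to points of cost above $\beta_q$. Its payoff is therefore at most $G_s(q)+\xi$.

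(b) The point attaining $G_s(q)$ is dominated by a mixture that gives weight $1/2$ to $X(s_1)$ and weight $1/2$ to $X(s_2)$. This mixture has cost at most $\beta_q\le\xi\beta_{q'}$. It thus gives weight at most $\xi$ to points of cost above $\beta_{q'}$, and the claim follows. ∎

Next we remove the dependence on the actual labels. The *shape* of a tree is obtained by replacing its labels by their ranks. A *path* is a sequence $(p_n,p'_n)_{n=0}^{2N}$ from $(0,0)$ to $(N,N)$ in which each step increases one coordinate by 1.

**Lemma 3.** *If $R$ is large enough, each shape $\sigma$ of height $i\le T-1$ has a function $g_\sigma:\{0,\dots,N\}\to[0,1]$, where $N=2^i$, with the following properties.*

*(i) It is nondecreasing and takes at most $k$ values.*

*(ii) It satisfies $p/N-\varepsilon-2\xi\le g_\sigma(p)\le p/N+\xi$.*

*(iii) If $i<T-1$, then for every path there is a shape $\sigma'$ of height $i+1$ such that, for all $n$,*
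$$g_{\sigma'}(n)\le\tfrac12\big(g_\sigma(p_n)+g_\sigma(p'_n)\big)+2\xi .$$

*Proof.* Ramsey's theorem (1930) states that, for all $n_1,n_2,n_3$, every coloring of the $n_1$-element subsets of a sufficiently large finite set with $n_2$ colors is constant on the $n_1$-element subsets of some set of size $n_3$.

For height $i$, color the set $\{y_0<\dots<y_N\}$ by the table
$$(\sigma,p)\mapsto\lfloor G_s(y_p)/\xi\rfloor,$$
where $s$ is the tree of shape $\sigma$ whose labels are all the $y_j$ except $y_p$. The number of colors is bounded in terms of $i$ and $\xi$.

Apply Ramsey's theorem once for each height, each time inside the set obtained previously. For $R$ large enough in terms of $T$ and $\xi$, this gives a set $H$ of $3\cdot2^{T-1}+2$ labels on which all these colorings are constant. Hence we can define
$$g_\sigma(p)=\xi\lfloor G_s(q)/\xi\rfloor,$$
using any tree $s$ of shape $\sigma$ with labels in $H$, and any $q\in H$ that is not a label of $s$ and exceeds exactly $p$ of its labels.

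Choose $s$ with labels at the 2nd, 4th, …, $2N$-th elements of $H$. Then all values of $g_\sigma$ come from the single function $G_s$. This gives (i), and Lemma 2(a) gives (ii).

For (iii), use the 3rd, 6th, …, $6N$-th elements of $H$ as labels. Give the $n$-th of them to the left subtree if step $n$ of the path increases the first coordinate, and to the right subtree otherwise. Arrange both subtrees in shape $\sigma$, and let $\sigma'$ be the shape of the whole tree.

For each $n$, there are two non-labels $q<q'$ in $H$ that exceed exactly $n$ labels. Of these $n$ labels, $p_n$ lie on the left and $p'_n$ on the right. Lemma 2(b) gives the inequality, with a further $\xi$ lost to rounding. ∎

The central step is the choice of the path. For $g$ on $\{0,\dots,N\}$, define its *area* by the trapezoid rule:
$$I(g)=\frac1N\sum_{p=0}^{N-1}\frac{g(p)+g(p+1)}2 .$$

**Lemma 4.** *Let $\sigma$ have height $i<T-1$, with $N=2^i\ge4k$. Then some shape $\sigma'$ of height $i+1$ satisfies $I(g_{\sigma'})\le I(g_\sigma)-1/(128k)$.*

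*Proof.* Write $g=g_\sigma$ and let $f$ be its greatest convex minorant. The two functions agree at $0$ and $N$, and $f$ is affine between consecutive points of agreement.

For each pair $a<b$ of consecutive points of agreement, let the path go from $(a,a)$ to $(b,a)$ and then to $(b,b)$. Let $S$ be the unnormalized trapezoid sum of $g$ over $[a,b]$. The trapezoid sum of $\frac12(g(p_n)+g(p'_n))$ over these two legs is
$$\frac{S+(b-a)g(a)}2+\frac{S+(b-a)g(b)}2=S+(b-a)\,\frac{f(a)+f(b)}2 .$$
The last term is the trapezoid sum of $f$ over $[a,b]$. Summing over all pairs, dividing by $2N$, and using Lemma 3(iii), we get
$$I(g_{\sigma'})\le\tfrac12\big(I(g)+I(f)\big)+2\xi.\tag{3}$$

It remains to bound $I(g)-I(f)=\frac1N\sum_p(g(p)-f(p))$ from below. The lower bound in Lemma 3(ii) is affine, so it also holds for $f$. Moreover $f(0)\le\xi$ and $\varepsilon+3\xi\le1/4$. For $N/2\le p<N$, convexity gives
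$$f(p+1)-f(p)\ge\frac{f(p)-f(0)}p\ge\frac1N-\frac{\varepsilon+3\xi}p\ge\frac1{2N}.$$

By Lemma 3(i), the $M=N/2+1\ge2k$ integers in $[N/2,N]$ split into at most $k$ runs on which $g$ is constant. If $p$ lies in a run ending at $z$, then
$$g(p)-f(p)=g(z)-f(p)\ge f(z)-f(p)\ge\frac{z-p}{2N}.$$
A run of length $l$ thus contributes at least $l(l-1)/(4N)$ to $\sum_p(g(p)-f(p))$. By the Cauchy–Schwarz inequality, the run lengths satisfy
$$\sum l(l-1)\ge\frac{M^2}k-M\ge\frac{M^2}{2k}\ge\frac{N^2}{8k}.$$
Therefore $I(g)-I(f)\ge1/(32k)$. Substituting this into (3) and using $2\xi\le1/(128k)$ proves the lemma. ∎

*Proof of Theorem 1.* By Lemma 3(ii), all areas $I(g_\sigma)$ lie in an interval of length $\varepsilon+3\xi\le2\varepsilon$. Put $i_0=\lceil\log_24k\rceil$. Since $4k\le T/(250\varepsilon)$ and $\log_2(1/\varepsilon)\le T/2$, we have $i_0\le\log_2T+T/2-6$. Hence
$$T-1-i_0\ge T/2+5-\log_2T\ge0.3\,T.$$
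Start from any shape of height $i_0$ and apply Lemma 4 until height $T-1$ is reached. The area drops by at least $0.3\,T/(128k)\ge300\varepsilon/128>2\varepsilon$. This contradiction shows that the width is at least $k+1>T/(1000\varepsilon)$.

For the upper bound, prune each backup as follows. For $j=0,\dots,\lfloor T/\varepsilon\rfloor$, keep a cheapest point with payoff at least $j\varepsilon/T$, if one exists. Every point is then matched by a kept point of no greater cost and with payoff smaller by at most $\varepsilon/T$. The annotation is sound, and by backward induction the total loss is at most $\varepsilon$. ∎

### A.3 Proofs for One Constraint with Slack

We begin with an induction that works for any number $m$ of costs. A *weight* is a nonzero linear functional $w(c_1,\dots,c_m,r)=w_0r-\sum_jw_jc_j$ with nonnegative coefficients. Put $h_X(w)=\max_{x\in X}w(x)$. By the separation theorem, a point $z$ is dominated by a point of $\operatorname{conv}X$ if and only if $w(z)\le h_X(w)$ for every weight $w$.

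**Lemma 5.** *Let $E\ge0$ be a function on a set $W$ of weights. Let $\mathit{prune}$ select a nonempty subset of each finite nonempty set in the unit cube. Suppose that, for all such sets $Z$ and $X$,*
$$h_Z\le h_X+E\text{ on }W\quad\Longrightarrow\quad h_Z\le h_{\mathit{prune}(X)}+E\text{ on }W.\tag{4}$$
*Then the annotation defined by $X(s)=\mathit{prune}(B_s(X))$ is sound, and $h_{P(s)}\le h_{X(s)}+E$ on $W$ for every $s$.*

*Proof.* By induction, $X(s)\subseteq B_s(X)\subseteq P(s)$. So all sets lie in the unit cube and $X$ is sound.

The inequality is trivial at terminal states. For other states,
$$h_{B_s(X)}(w)=\max_a\sum_t\delta(t\mid s,a)\Big(h_{X(t)}(w)+w\big(c(s,a,t),r(s,a,t)\big)\Big),$$
and the same formula holds for $P$. If the inequality holds at all successors of $s$, it follows that $h_{P(s)}\le h_{B_s(X)}+E$. Now apply (4). ∎

For $m=1$ we use the weights $x\mapsto\ell_x(u)$ with $u\in[0,1]$. Up to scaling, these are all the weights.

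**Lemma 6.** *Put $d_j=\tau_j\min\{1,\,2L\,2^{-j}\}$. Algorithm 1 returns at most $2+\sum_j\min\{2^j,\,2/\tau_j\}$ points, and it satisfies (4) for a function $E\le\sum_jd_j$ that does not depend on its input.*

*Proof.* The function $h_X$ is convex, so the slope $-(r+c/\kappa)$ of $\ell_{x(\theta)}$ is nondecreasing in $\theta$. Among undominated points, cost and payoff increase together. Hence both coordinates of $x(\theta)$ are nonincreasing in $\theta$.

The quantities $V=\|x(\theta_1)-x(\theta_2)\|_1$ therefore sum to at most 2 over the dyadic intervals of any one depth $j$. So at most $\min\{2^j,2/\tau_j\}$ of these intervals are split. Each split adds one endpoint, which gives the size bound.

Let the *level* of $\theta$ be the least $j\ge0$ for which $2^j\theta$ is an integer, or $\infty$ if there is none. Define
$$E(u(\theta))=\sum_{j<\operatorname{level}(\theta)}d_j .$$
Assume $h_Z\le h_X+E$, and let $Y$ be the output. Consider an interval $[\theta_1,\theta_2]$ of depth $j$ at which the recursion stops, so that $V\le\tau_j$. Write $a=u(\theta_1)$, $b=u(\theta_2)$, $x=x(\theta_1)$ and $y=x(\theta_2)$. At $a$ and $b$ we have $h_Y=h_X$, so only the interior needs an argument.

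The affine function $D=\ell_x-\ell_y$ satisfies $D(0)\le V$, $D(a)\ge0$ and $D(b)\le0$. Its slope has absolute value at most $V/\kappa$. Interpolating between $0$ and $b$ gives $D(a)\le V(b-a)/b$, and the slope bound gives $D(a)\le V(b-a)/\kappa$. Since
$$\frac{b-a}{\max\{b,\kappa\}}\le\frac{2(b-a)}{b+\kappa}=2\big(1-e^{-L2^{-j}}\big)\le2L\,2^{-j},$$
we get $D(a)\le d_j$. The chord of $h_X$ over $[a,b]$ thus lies below $\ell_y+d_j$.

Both endpoints have level at most $j$, and $h_Z$ is convex. For $u\in(a,b)$, it follows that
$$h_Z(u)\le\ell_y(u)+d_j+\sum_{i<j}d_i\le h_Y(u)+E(u).$$
The last step uses that interior points have level greater than $j$. ∎

*Proof of Theorem 2.* Replacing $(c,r)$ by $(c+\eta,r-\varepsilon)$ lowers $\ell_{(c,r)}(u)$ by exactly $\varepsilon$ for every $u$. By Lemmas 5 and 6 and the separation theorem, the pruned annotation is sound and $(\eta,\varepsilon)$-accurate whenever $\sum_jd_j\le\varepsilon$. Below we use $\sum_{i\ge0}2^{-i/2}<3.5$.

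With the tolerances (1), we have $\sum_jd_j\le7L\,4^{-J}\le\varepsilon$. The width is at most
$$2+(2^J-1)+7\cdot2^J\le9\cdot2^J\le18\sqrt{7L/\varepsilon}\le48\sqrt{L/\varepsilon}.$$

For the second bound, put $J=\lceil\log_22L\rceil\ge1$ and $\tau=\varepsilon/(J+4)$. Take $\tau_j=\tau$ for $j<J$ and $\tau_j=\tau\,2^{(j-J)/2}$ for $j\ge J$. Then $\sum_jd_j\le(J+3.5)\tau\le\varepsilon$. The width is at most
$$2+\frac{2(J+3.5)}\tau\le\frac{2(J+4)^2}\varepsilon\le\frac{2(6+\log_2L)^2}\varepsilon.$$

For the lower bound, let $\varphi(c)=L^{-1}\ln(1+c/\kappa)$. This function is increasing and concave, and $\varphi(u(\theta))=\theta$. Consider a one-step CMDP whose actions have the vectors $(u(\theta),\theta)$, with $\theta$ in a grid of mesh at most $\varepsilon$ containing 0 and 1. Its optimal payoff at a threshold $\Delta\in[0,1]$ is at least $\varphi(\Delta)-\varepsilon$.

Let a sound, accurate annotation have $k$ points at the initial state. All of them satisfy $r\le\varphi(c)$. Some open interval $(\theta_1,\theta_2)\subseteq[0,1]$ of length $\rho=1/(k+1)$ contains none of their values $\varphi(c)$. Let $\Lambda$ be the secant line of $\varphi$ through $u(\theta_1)$ and $u(\theta_2)$. By concavity, all $k$ points lie on or below $\Lambda$, and the slope of $\Lambda$ lies between 0 and $\varphi'(0)=1/(\kappa L)$.

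At $\Delta=(u(\theta_1)+u(\theta_2))/2$, accuracy gives
$$\varphi(\Delta)-2\varepsilon\le\Lambda(\Delta+\eta)\le\Lambda(\Delta)+\varepsilon/L\le\Lambda(\Delta)+2\varepsilon .$$
On the other hand, $\ln\cosh x\ge\min\{x^2,x\}/3$ for $x\ge0$, so
$$\varphi(\Delta)-\Lambda(\Delta)=L^{-1}\ln\cosh(L\rho/2)\ge\min\{L\rho^2/12,\ \rho/6\}.$$
Hence $k+1\ge\min\{\sqrt{L/(48\varepsilon)},\,1/(24\varepsilon)\}$. For $L\le1/\varepsilon$ this is at least $\sqrt{L/\varepsilon}/24$. The claim follows from $k\ge(k+1)/2$. ∎

*Proof of Corollary 1.* By backward induction, all costs in the sets $P(s)$ are integer multiples of $\nu=2^{-b(T+1)}$. Apply Theorem 2 with payoff tolerance $\varepsilon/2$ and slack $\eta=\nu\varepsilon/2$. Then $L\le b(T+1)$, and we obtain an annotation with $X(s)\subseteq P(s)$ and the stated width.

Since $\eta<\nu$, the sets $X(s)$ and $P(s)$ have the same minimum cost. Above this minimum, the best payoff in $\operatorname{conv}X(s)$ is a piecewise linear function of the threshold, with slopes at most $1/\nu$. Lowering the threshold from $c+\eta$ to a feasible $c$ therefore loses at most $\varepsilon/2$. So $X$ is $(0,\varepsilon)$-accurate.

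For the last claim, take the CMDP of Theorem 1. Replace each price $2^{-j}$ by $j$ further fair coin tosses, with cost 1 if all show heads. The horizon grows but stays finite, and now $b=1$. The sets $P(s)$ of the tree states and the transitions between tree states are unchanged. Lemmas 2–4 therefore still apply, and the lower bound grows without limit with the height of the trees. ∎

### A.4 Proofs for Several Constraints

Let $\Sigma$ be the simplex of weights whose coefficients sum to 1. We use two classical facts about nonempty compact convex subsets of $[0,1]^{m+1}$, valid for $0<\tau\le1$.

- Each is within Hausdorff distance $\tau$ of a polytope with $O_m(\tau^{-m/2})$ vertices (Bronshtein and Ivanov 1975).
- Their family has a $\tau$-net in the Hausdorff metric of size $\exp(O_m(\tau^{-m/2}))$ (Bronshtein 1976).

Hausdorff distance bounds the difference of support functions on $\Sigma$. Hence there is an integer $M=O_m(\tau^{-m/2})$ with the following two properties.

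**(F1)** Every finite nonempty $X$ in the cube has a subset $X_0$ of at most $M$ points with $h_{X_0}\ge h_X-\tau$ on $\Sigma$. To obtain it, project the vertices of an approximating polytope onto $\operatorname{conv}X$ and apply Carathéodory's theorem.

**(F2)** There is a family $\mathcal F$ of at most $e^{M-2}$ continuous functions on $\Sigma$ such that every difference $h_C-h_X$ of support functions of nonempty compact subsets of the cube is uniformly within $\tau$ of a member of $\mathcal F$.

Choose $J=O_m(\log(1/\varepsilon))$, with $J\ge1$, so that $2^J$ independent uniform points form an $(\varepsilon/4)$-net of $\Sigma$ in the $\ell_1$ norm with probability at least $1/2$. This is possible by a union bound, as $\Sigma$ is covered by $O_m(\varepsilon^{-m})$ subsets of diameter at most $\varepsilon/4$ and measure $\Omega_m(\varepsilon^m)$. Put $\tau=\varepsilon/(2J)$, and take the corresponding $M$ and $\mathcal F$.

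**Lemma 7.** *There are disjoint finite sets $W_0,\dots,W_J\subseteq\Sigma$ whose union $W$ is an $(\varepsilon/4)$-net and which have the following property. Put $E=j\tau$ on $W_j$. If $f\in\mathcal F$ satisfies $f\le E+\tau$ on $W$, then $f>E-2\tau$ at no more than $30M$ points of $W$.*

*Proof.* Let $W_j$ consist of $2^jM$ uniform points, all chosen independently. Almost surely they are distinct. Fix $f\in\mathcal F$. For an integer $j$, let $v_j$ be the probability that a uniform point $w$ has $f(w)>(j+1)\tau$. Put $\mu=\sum_{j=0}^J2^jMv_j$.

If $\mu>M$, the probability that $f\le E+\tau$ on $W$ is $\prod_j(1-v_j)^{2^jM}\le e^{-M}$.

If $\mu\le M$, the number of points with $f>E-2\tau$ is a sum of independent indicators with mean
$$\sum_{j=0}^J2^jMv_{j-3}\le7M+8\mu\le15M.$$
By the Chernoff bound, it exceeds $30M$ with probability at most $\exp(15(e-1)M-30M)\le e^{-M}$.

In both cases, the property fails for $f$ with probability at most $e^{-M}$. The probability that it fails for some $f$, or that $W$ is not a net, is at most $e^{-2}+1/2<1$. ∎

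*Proof of Theorem 3.* Fix $W$ and $E$ from Lemma 7. Given a finite nonempty set $X$ in the cube, let
$$C=\{z\in[0,1]^{m+1}:\ w(z)\le h_X(w)+E(w)\text{ for all }w\in W\}.$$
This is a compact convex set containing $X$, and $h_C-h_X\le E$ on $W$. Call $w\in W$ *tight* if $h_C(w)-h_X(w)>E(w)-\tau$.

Take $f\in\mathcal F$ within $\tau$ of $h_C-h_X$. Then $f\le E+\tau$ on $W$, and $f>E-2\tau$ at every tight weight. By Lemma 7, at most $30M$ weights are tight.

Let $Y=\mathit{prune}(X)$ consist of the set $X_0$ from (F1), together with one maximizer in $X$ for each tight weight. Then $|Y|\le31M$, which is of the stated order.

To verify (4), suppose $h_Z\le h_X+E$ on $W$, so that $Z\subseteq C$. At a tight weight, $h_Y=h_X$ and there is nothing to prove. At any other weight in $W$,
$$h_Z\le h_C\le h_X+E-\tau\le h_Y+E.$$

Lemma 5 now gives a sound annotation with $h_{P(s)}\le h_{X(s)}+\varepsilon/2$ on $W$, since $E\le J\tau=\varepsilon/2$. Both support functions are 1-Lipschitz in the $\ell_1$ norm, so $h_{P(s)}\le h_{X(s)}+\varepsilon$ on all of $\Sigma$. Raising every cost by $\varepsilon$ and lowering the payoff by $\varepsilon$ lowers every weight in $\Sigma$ by $\varepsilon$. The separation theorem gives $(\varepsilon,\varepsilon)$-accuracy.

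The lower bound is the standard packing of a sphere. Negate the costs, so that all coordinates are maximized, and let $o$ be the center of the cube. Put $\zeta=\varepsilon\sqrt{m+1}$. Choose $\Omega_m(\varepsilon^{-m/2})$ unit vectors $v\ge0$ at pairwise distances greater than $4\sqrt\zeta$. Take a one-step CMDP whose actions have the vectors $o+v/2$.

Every point of a sound annotation at the initial state is dominated by some $o+z$ with $\|z\|_2\le1/2$. Fix one such $z$ for each point. For each $v$, accuracy requires one of them to satisfy $\langle v,z\rangle\ge1/2-\zeta$, which implies $\|z-v/2\|_2^2\le\zeta$. No $z$ can do this for two different vectors $v$, so the width is $\Omega_m(\varepsilon^{-m/2})$. ∎
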